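# How Far Step Sizes Alone Can Accelerate Stochastic Subspace Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic subspace descent (SSD) minimizes a function on $\mathbb R^D$ by moving along the projection of its gradient onto a uniformly random $\ell$-dimensional subspace. For smooth, strongly convex objectives with condition number $\kappa$, the known worst-case guarantees, with or without line search, require order $D\kappa/\ell$ iterations to halve the optimality gap. We study how much a better step size can gain, assuming exact directional derivatives, $D\ge100$ and $\ell\le D/2$.

For $\ell\le\kappa$, we construct a nonnegative step size rule that needs only $\tilde O(D\sqrt{\kappa/\ell})$ iterations. The rule requires the problem constants, but no evaluations beyond those of fixed-step SSD. It is also stable: the gap stays within a constant multiple of its initial bound. For large $\kappa$ and $\ell\lesssim D/\log^3\kappa$, we prove that no stable rule halves the gap faster, up to logarithmic factors, even if it knows the objective exactly.

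The usual ways of choosing step sizes miss this acceleration. Every rule obeying an Armijo condition with a fixed positive constant needs $\Omega(D\kappa/\ell)$ iterations. For large $\kappa$ and $\ell\lesssim D/\log^3\kappa$, every deterministic schedule needs $\tilde\Omega(D\kappa/\ell)$ iterations to halve the expected gap.

## 1 Introduction

Consider the problem
$$f^*=\min_{x\in\mathbb R^D}f(x),$$
where $f$ is convex, $\nabla f$ is $L$-Lipschitz, and full gradients are too expensive to form. Stochastic subspace descent (Kozak et al., 2021) uses $\ell$ directional derivatives per iteration to compute
$$x_{k+1}=x_k-\alpha_kv_k,\qquad v_k=\Pi_k\nabla f(x_k),\tag{1.1}$$
where the $\Pi_k$ are orthogonal projectors onto independent, uniformly random $\ell$-dimensional subspaces.

Our subject is the step size $\alpha_k$. Cheng, Doostan and Becker (2025) select it by backtracking on a one-dimensional surrogate built from high-fidelity (HF) and low-fidelity (LF) evaluations, and they report large empirical gains. Their worst-case theory does not show a gain. For $\gamma$-strongly convex $f$ and $\kappa=L/\gamma$, their Theorem B.2 gives $O((D\kappa/\ell)\log(1/\epsilon))$ iterations with exact line search, the same as a fixed step size. We ask how far this can be improved when the direction in (1.1) is prescribed and the step size is free, even with a perfect LF model.

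The noise in $v_k$ makes a substantial improvement possible. The unit vector along $v_k$ has a random component of size about $D^{-1/2}$ in any given direction orthogonal to the gradient. By stepping only when this component is favorable, a rule can steer the iterate toward a chosen target. One momentum step can be imitated in about $D$ iterations this way. In a comparable number of iterations, ordinary SSD does the work of a proximal step with parameter of order $\ell/L$. An accelerated method needs about $\sqrt{\kappa/\ell}$ such steps, which suggests a total of $D\sqrt{\kappa/\ell}$ iterations. We prove upper and lower bounds of this order under the conditions listed in Section 1.2.

### 1.1 Related Work

**Line Search in Random Subspaces.** Stich et al. (2013) analyze line search along random lines. Kozak et al. (2021) treat general $\ell$ with a fixed step, and Cheng et al. (2025) add exact and backtracking line search. A recent preprint (arXiv:2612.46709) shows that exact and Armijo searches adapt to matrix smoothness. The worst-case guarantees in these works are linear in $\kappa$.

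**Acceleration by Momentum.** Nesterov and Spokoiny (2017), for $\ell=1$, and Omiya et al. (2026), for general $\ell$, need $O(D\sqrt\kappa\log(1/\epsilon))$ directional derivatives. Their extrapolation steps leave the sampled subspace, so these methods are not of the form (1.1).

**Acceleration by Step Sizes.** For full gradients, Chebyshev steps give $\sqrt\kappa$ dependence on quadratics (Young, 1953), and random steps do so on separable functions (Altschuler and Parrilo, 2024). On general smooth, strongly convex functions, the silver schedule gives $\kappa^{0.786\ldots}$ (Altschuler and Parrilo, 2025). Following lower bounds that include Ma and Chen (2026), Jeong and Hong (2026) proved this exponent optimal for predetermined schedules. An adaptive rule attains $\kappa^{40/51}$ (arXiv:2612.38130). To our knowledge, acceleration by step sizes alone has not previously been established for SSD.

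**Borrowed Techniques.** Our outer loop is an inexact accelerated proximal point method (Güler, 1992; Lin et al., 2015). The steering step resembles a randomized Kaczmarz projection (Strohmer and Vershynin, 2009), and the target that it tracks resembles the virtual sequence of error feedback (Stich et al., 2018). The geometric length of the inner loop follows Lei and Jordan (2017).

### 1.2 Contributions

Let $\Delta\ge f(x_0)-f^*$ be a given bound on the initial gap. Call a rule **$M$-stable** if $f(x_k)-f^*\le M\Delta$ for all $k$, almost surely. All descent rules are $1$-stable, as are nonmonotone searches that compare against the largest recent value (Grippo et al., 1986). For $D\ge100$, $\ell\le D/2$ and exact directional derivatives, we prove four results.

1. For $\ell\le\kappa$, a $2$-stable rule with nonnegative steps and known $L,\gamma,\Delta$ reaches accuracy $\epsilon$ in $O(D\sqrt{\kappa/\ell}\,\log^2(2\kappa)\log(\Delta/\epsilon))$ iterations, with constant probability. An analogous bound holds for convex objectives with bounded sublevel sets.
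2. For large $\kappa$ and $\ell\lesssim D/\log^3\kappa$, the optimal halving time among stable rules is $\tilde\Theta(D\min\{\sqrt{\kappa/\ell},\kappa/\ell\})$. The lower bound covers rules that know $f$, and hence every possible surrogate.
3. An Armijo condition with a fixed positive constant forces a halving time of $\Omega(D\kappa/\ell)$.
4. For large $\kappa$ and $\ell\lesssim D/\log^3\kappa$, deterministic schedules need $\Omega(D\kappa/(\ell\log^3\kappa))$ iterations to halve the expected gap, even on a quadratic.

Section 2 constructs and analyzes the rule, Section 3 proves the lower bounds, and Section 4 discusses what remains open. The appendices contain the proofs of the lemmas.

## 2 Step Sizes that Steer the Iterate

Throughout, $D\ge100$, $1\le\ell\le D/2$ and $p=\ell/D$. Norms are Euclidean, and $c,C$ denote positive absolute constants that may change between lines. The matrix $P_kP_k^\top$ of Cheng et al. equals $\Pi_k/p$; we absorb the factor $1/p$ into the step size. As in their analysis, directional derivatives are exact.

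A *step size rule* chooses $\alpha_k$ as a measurable function of $\Pi_0,\dots,\Pi_k$ and an independent random seed. It may depend on $f$. We write
$$T(\epsilon)=\min\{k:f(x_k)-f^*\le\epsilon\}.$$

For fixed $g\ne0$, let $\hat g=g/\|g\|$, $v=\Pi g$ and $w=v/\|v\|$. Since $\langle\Pi\hat g,\hat g\rangle=\|\Pi\hat g\|^2$, rotational invariance gives
$$\|v\|=\sqrt B\,\|g\|,\qquad w=\sqrt B\,\hat g+\sqrt{1-B}\,\xi.\tag{2.1}$$
Here $B\sim\mathrm{Beta}(\ell/2,(D-\ell)/2)$, and $\xi$ is independent of $B$ and uniform on the unit sphere of $g^\perp$. For a unit vector $u\perp g$,
$$\begin{gathered}\mathbb EB=p,\qquad \operatorname{Var}B=\frac{2p(1-p)}{D+2},\qquad \mathbb EB^2\le3p^2,\\ \mathbb E\langle\xi,u\rangle^2=\frac1{D-1},\qquad \mathbb E\langle\xi,u\rangle^4\le\frac3{(D-1)^2}.\end{gathered}\tag{2.2}$$
In particular, $\mathbb Ev=pg$ and $\mathbb E\|v\|^2=p\|g\|^2$.

### 2.1 Algorithm

Set
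$$h=f(x_0)+\Delta,\qquad \tau=\frac{\ell}{4L},\qquad s=\sqrt{\tau\Delta}.$$
The letter $x$ denotes the current SSD iterate, which changes only through (1.1) and will always satisfy $f(x)\le h$. The rule also stores a past iterate $q$ and auxiliary vectors $b,y,z$. It never queries $f$ at the auxiliary vectors.

**Trials.** A *trial toward $b$* is one SSD iteration. Let $d=x-b$. If $\langle v,d\rangle>0$, compute
$$\bar\alpha=\min\left\{\frac{\langle v,d\rangle}{\|v\|^2},\ \frac1L\left(1+\sqrt{1+\frac{2L(h-f(x))}{\|v\|^2}}\right)\right\}.\tag{2.3}$$
The first entry is the step that brings $x$ closest to $b$. The second is the longest step for which smoothness guarantees $f\le h$. The trial *succeeds* if $\langle v,d\rangle>0$ and
$$\bar\alpha\langle v,d\rangle\ge\frac{\min\{\|d\|^2,s^2\}}{16D}.\tag{2.4}$$
A successful trial uses step size $\bar\alpha$. A failed trial uses step size $0$.

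**Algorithm 1: Proximal stage.** The inputs are $x,q,y$, a radius $r\in(0,s]$ and an integer $\Lambda\ge1$.

1. Set $b=y$ and $d_0=\|x-y\|$.
2. Repeat the following *round*.
   - If $\|x-b\|^2>e^{-\Lambda}d_0^2$, make trials toward $b$ until one succeeds or $100\Lambda$ have failed. After a success, begin a new round.
   - If there was no success, including when no trial was made, the round reaches a *checkpoint*. With probability $1/(D+1)$, go to step 3. Otherwise make a *joint step*: take a fresh SSD iteration with step size $1/(4L)$, and add its displacement to $b$ as well.
3. Take $\lceil3/p\rceil$ SSD iterations with step size $1/L$.
4. While $f(x)>f(q)$ and $\|x-q\|>r$, make trials toward $q$.
5. Set $q^+=x$ if $f(x)\le f(q)$, and $q^+=q$ otherwise. Return $(q^+,b)$.

**Algorithm 2: Steered SSD.** Let $\mathcal B$ be the ball of radius $R$ around $x_0$, and set $x=q_0=z_0=x_0$. For $j=0,\dots,K-1$:

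1. Set $y_j=(1-\theta_j)q_j+\theta_jz_j$.
2. Run Algorithm 1 with $q_j,y_j$ and radius $r_{j+1}$, where $r_j^2=s^2(1-\omega/4)^j$. Call its output $(q_{j+1},b_j)$.
3. Set $z_j'=z_j+(b_j-y_j)/\theta_j$ and $z_{j+1}=\operatorname{proj}_{\mathcal B}\big((1-\omega)z_j'+\omega q_j\big)$.

The parameters $R,\theta_j,\omega,K,\Lambda$ are specified next.

### 2.2 Convergence Results

**Assumption 2.1.** The function $f$ is convex and $L$-smooth, with a minimizer $x^*$. We know $L$ and positive numbers $\Delta,R$ such that $f(x_0)-f^*\le\Delta\le LR^2$, and $\|x-x^*\|\le R$ whenever $f(x)\le f(x_0)$.

**Assumption 2.2.** The function $f$ is $L$-smooth and $\gamma$-strongly convex. We know $L,\gamma$ and a positive $\Delta\ge f(x_0)-f^*$.

The second assumption implies the first with $R=\sqrt{2\Delta/\gamma}$. Put $\zeta=82\ell\Lambda e^{-\Lambda}$, and let $\Lambda$ be the least positive integer satisfying the last row below.

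| Parameter | Assumption 2.1 | Assumption 2.2 |
|---|---|---|
| $\omega$ | $0$ | $s/(3R)=\sqrt{\ell/(72\kappa)}$ |
| $\theta_j$ | $2/(j+\max\{2,6R/s\})$ | $\omega$ |
| $K$ | $\lceil51R\sqrt{L/(\ell\epsilon)}\rceil$ | $\lceil(4/\omega)\log(16\Delta/\epsilon)\rceil$ |
| Condition on $\Lambda$ | $\zeta\le\epsilon/(48K\Delta)$ | $\zeta\le\omega/18$ |

**Theorem 2.3.** *Let $0<\epsilon\le\Delta/2$. In both cases below, Algorithm 2 is a $2$-stable rule with nonnegative step sizes that observes only $f(x_k)$ and $v_k$. The stated bound holds with probability at least $3/4$.*

*(a) Under Assumption 2.1, if $\ell\le LR^2/\epsilon$, then*
$$T(\epsilon)\le CD\sqrt{\frac{LR^2}{\ell\epsilon}}\,\log^2\frac{LR^2}{\epsilon}.$$

*(b) Under Assumption 2.2, if $\ell\le\kappa$, then*
$$T(\epsilon)\le CD\sqrt{\frac\kappa\ell}\,\log^2(2\kappa)\log\frac\Delta\epsilon.$$

**Remark 2.4.** The fixed-step bounds are $O(DLR^2/(\ell\epsilon))$ and $O((D\kappa/\ell)\log(\Delta/\epsilon))$, respectively. Forward differences already evaluate $f(x_k)$, so steering adds no HF evaluations to an iteration. For $\ell=1$, Theorem 2.3 matches the guarantees of momentum methods up to logarithmic factors.

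### 2.3 Proof of Theorem 2.3

The main ingredient is that a stage behaves like a proximal step from $y$, even if the iterate never reaches $y$.

**Lemma 2.5.** *Suppose Assumption 2.1 holds, $\zeta\le1$, and Algorithm 1 starts with*
$$f(x)\le h,\qquad f(q)\le f(x_0),\qquad \|x-q\|\le s,\qquad\|y-q\|\le s.$$
*Let $S=\|x-q\|^2+\|y-q\|^2+\tau(f(q)-f^*)$, so that $S\le3s^2$. Then:*

1. *Every iterate satisfies $f(x)\le h$. At the end, $f(q^+)\le f(q)$ and $\|x-q^+\|\le r$.*
2. *For every $u$ fixed at the start of the stage,*
$$\mathbb E\Big[f(q^+)+\frac{\|b-u\|^2}{2\tau}\Big]\le f(u)+\frac{\|y-u\|^2}{2\tau}+\frac{\zeta S}\tau.$$
3. *The expected number of iterations is $O(D\Lambda^2+D\log(1+S/r^2))$.*

Appendix A proves the lemma.

*Proof of Theorem 2.3.* We have $z_j\in\mathcal B$ and, inductively, $f(q_j)\le f(x_0)$. Thus $\|z_j-q_j\|\le3R$. Since $\theta_j\le s/(3R)$, Lemma 2.5 applies at every stage. Its first part gives stability.

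Write $\delta_j=f(q_j)-f^*$, let $S_j$ be the value of $S$ at stage $j$, and let $\mathbb E_j$ condition on the start of that stage. Choose $u=(1-\theta_j)q_j+\theta_jx^*$. Then $y_j-u=\theta_j(z_j-x^*)$ and $b_j-u=\theta_j(z_j'-x^*)$. By convexity,
$$\mathbb E_j\Big[\delta_{j+1}+\frac{\theta_j^2}{2\tau}\|z_j'-x^*\|^2\Big]\le(1-\theta_j)\delta_j+\frac{\theta_j^2}{2\tau}\|z_j-x^*\|^2+\frac{\zeta S_j}{\tau}.\tag{2.5}$$

**Convex case.** Since $x^*\in\mathcal B$, we have $\|z_{j+1}-x^*\|\le\|z_j'-x^*\|$. Also,
$$\frac{1-\theta_{j+1}}{\theta_{j+1}^2}\le\frac1{\theta_j^2},\qquad \frac{1-\theta_0}{\theta_0^2}\le\frac{9R^2}{s^2},\qquad \frac{S_j}{\tau}\le3\Delta.$$
Divide (2.5) by $\theta_j^2$ and sum. Using $\theta_{K-1}\le2/K$, we obtain
$$\mathbb E\delta_K\le\frac4{K^2}\cdot\frac{10R^2}{\tau}+3K\zeta\Delta\le\frac\epsilon8.$$

**Strongly convex case.** Here $\omega\le1/2$ and $\omega^2/(2\tau)=\gamma/36$. Define
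$$\Phi_j=\delta_j+\frac{\gamma}{36(1-\omega)}\|z_j-x^*\|^2,\qquad\rho=1-\frac\omega4.$$
Strong convexity gives $\|q_j-x^*\|^2\le2\delta_j/\gamma$, and therefore
$$\|z_{j+1}-x^*\|^2\le(1-\omega)\|z_j'-x^*\|^2+\frac{2\omega\delta_j}{\gamma}.$$
Together with (2.5), this yields $\mathbb E_j\Phi_{j+1}\le(1-\omega/2)\Phi_j+\zeta S_j/\tau$. Moreover,
$$\frac{S_j}\tau\le\frac{r_j^2}\tau+\frac\gamma9\|z_j-x^*\|^2+\frac{11}9\delta_j\le\Delta\rho^j+4\Phi_j.$$
Since $\Phi_0\le2\Delta$ and $9\zeta\le\omega/2$, induction gives $\mathbb E\Phi_j\le2\Delta\rho^j$. Hence $\mathbb E\delta_K\le\epsilon/8$ and $\mathbb ES_j\le9r_j^2$.

**Iteration count.** In both cases $\mathbb ES_j\le Cr_{j+1}^2$. By Lemma 2.5 and Jensen's inequality, the expected total number of iterations is $O(KD\Lambda^2)$. We have $\Lambda=O(\log(LR^2/\epsilon))$ in case (a) and $\Lambda=O(\log(2\kappa))$ in case (b). The point $q_K$ is an SSD iterate. Markov's inequality, applied to $\delta_K$ and to the iteration count with failure probability $1/8$ each, finishes the proof. ∎

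## 3 Limits of Step Size Selection

In this section, a rule may use complete knowledge of $f$ at no cost. Each hard function is a quadratic with extreme eigenvalues $\gamma,L$ and initial gap exactly $\Delta$. It is fixed before the rule is chosen.

### 3.1 Lower Bound Results

Let $c_0>0$ be a sufficiently small absolute constant. The constants $c,C$ do not depend on it.

**Theorem 3.1 (Stable rules).** *Let $M\ge1$, $\kappa\ge M/c_0$ and $\ell\le c_0D/(M\log^3\kappa)$. There is a quadratic on which every $M$-stable rule, with step sizes of either sign, satisfies $\mathbb P(T(\Delta/2)\le N)\le1/4$ whenever*
$$N\le\frac{c_0D}{\sqrt M}\min\left\{\sqrt{\frac\kappa\ell},\ \frac{\kappa}{\ell\log^2\kappa}\right\}.$$

Fix $M\ge2$. Up to powers of $\log\kappa$, this bound is attained by Theorem 2.3 when $\ell\le\kappa$, and by the fixed step $1/L$ when $\ell>\kappa$. In the range of Theorem 3.1, the optimal worst-case halving time is therefore
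$$\tilde\Theta\Big(D\min\big\{\sqrt{\kappa/\ell},\ \kappa/\ell\big\}\Big).$$
For $\ell\le\kappa$, this amounts to $\tilde\Theta(D\sqrt{\kappa\ell})$ directional derivatives. Stable step size rules thus lose a factor of about $\sqrt\ell$ against the guarantee for momentum.

**Remark 3.2.** A restriction such as stability is necessary for rules that know $f$. Such a rule could always move to the point of the search ray nearest $x^*$. By (A.1), this contracts $\mathbb E\|x-x^*\|^2$ by a factor $1-1/(1600D)$ per iteration, and so halves the expected gap in $O(D\log(2\kappa))$ iterations.

Next consider the Armijo condition with constant $\beta\in[0,1)$:
$$\alpha_k\ge0,\qquad f(x_{k+1})\le f(x_k)-\beta\alpha_k\|v_k\|^2.\tag{3.1}$$

**Theorem 3.3 (Armijo rules).** *For every $\kappa\ge1$, there is a quadratic on which every rule obeying (3.1) satisfies, for all $N$,*
$$\mathbb Ef(x_N)-f^*\ge\Delta\Big(1-\frac{CN}{N_\beta}\Big),\qquad N_\beta=D\min\left\{\frac\kappa\ell,\ \beta\kappa+\sqrt{\frac\kappa\ell}\right\}.$$
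*Consequently, $\mathbb P(T(\Delta/2)\le N)\le2CN/N_\beta$.*

The constant $\ell/(2D)$ in Appendix B of Cheng et al. corresponds to $\beta=1/2$ here. Exact line search on a quadratic also satisfies (3.1) with $\beta=1/2$. Hence the halving time given by their exact line search bound is sharp up to a constant. No surrogate can improve its order while the accepted steps satisfy (3.1) for the true objective with a fixed $\beta>0$.

**Theorem 3.4 (Schedules).** *Let $\kappa\ge1/c_0$ and $\ell\le c_0D/\log^3\kappa$. There is a quadratic on which every deterministic real sequence $(\alpha_k)$ satisfies*
$$\mathbb Ef(x_N)-f^*>\frac\Delta2\qquad\text{for all }N\le\frac{c_0D\kappa}{\ell\log^3\kappa}.$$

This last result assumes no stability. It applies in particular to Chebyshev and silver schedules, however they are rescaled or ordered.

### 3.2 Worst-Case Functions

By rescaling, take $\gamma=1$, $L=\kappa$ and $\Delta=1/2$. For an integer $n\le D/8$, split $\mathbb R^D=\mathbb R\times E_1\times\dots\times E_n$. Let $\dim E_i=\lfloor D/(2n)\rfloor$ for $i\ge2$, and give $E_1$ the remaining dimensions, of which there are at least $D/2$. Write $x=(a,x^{(1)},\dots,x^{(n)})$, and define
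$$f_n(x)=\frac{a^2}2+\frac12\sum_{i=1}^n\lambda_i\|x^{(i)}\|^2,\qquad\lambda_i=2^{1-i}\kappa,\qquad x_0=(1,0,\dots,0).$$

Halving the gap requires $|a|\le1/\sqrt2$. A long step toward that goal injects noise into every block. The first lemma will show that, at a suitable scale $\lambda_i$, this noise outweighs the contraction of all the other blocks.

**Lemma 3.5.** *Let $A\ge400n^2$ and $\phi(z)=\log(1-2z+Az^2)$. If $0\le\eta\lambda_n\le1/(10n)$, then*
$$\sum_{i=1}^n\frac{\phi(\eta\lambda_i)}{\lambda_i}\ge n\eta-\frac{100n^2}{A\kappa}.$$

**Lemma 3.6.** *Suppose $pn\le10^{-5}$. Fix $g\ne0$ and unit vectors $u_0,\dots,u_n$. In the notation of (2.1), put $\Xi_i=|\sqrt B-\sqrt p|+|\langle\xi,u_i\rangle|$. Then*
$$|\langle w,u_i\rangle|\le\sqrt p\,|\langle\hat g,u_i\rangle|+\Xi_i,\qquad\mathbb E\Xi_i^2\le\frac7D.$$
*For $i\ge1$, we also have $\mathbb E\|v^{(i)}\|^2\ge p\|g\|^2/(16n)$. With probability at least $1-Cne^{-cD/n}$,*
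$$\|w^{(1)}\|^2\ge\frac1{16},\qquad\|w^{(i)}\|^2\ge\frac1{16n},\qquad\Xi_i^2\le\frac1{128n}\qquad(1\le i\le n).\tag{3.2}$$

Both lemmas are proved in Appendix B. In the proofs of Theorems 3.1 and 3.4, we take $A=1/(32np)$ and $n\le2\log\kappa$. Choosing $c_0$ small then makes $A/n^2$ and $D/n^3$ as large as needed.

### 3.3 Proof of Theorem 3.1

Use $f_n$ with $n=\lfloor\frac12\log_2\kappa\rfloor+1$, so that $\sqrt\kappa\le\lambda_n<2\sqrt\kappa$. At each iteration, apply Lemma 3.6 conditionally on the past with $g=\nabla f_n(x)$. Let $u_0$ be the first coordinate vector, and let $u_i\in E_i$ be the direction of $x^{(i)}$, chosen arbitrarily if $x^{(i)}=0$.

Freeze the iterate once $|a|\le1/\sqrt2$. Also freeze it, without taking the current step, when (3.2) first fails. Set $\Xi_i=0$ at later iterations. The frozen rule is still $M$-stable. Since $N\le D2^n$, the probability of a failure of (3.2) within $N$ iterations is at most $CD2^nne^{-cD/n}$. This is at most $1/8$ when $D/n^3$ is large enough.

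Stability implies $a^2\le M$ and $\lambda_i\|x^{(i)}\|^2\le M$. At every nonzero step, (3.2) holds and $\|g\|^2\ge a^2>1/2$. Put
$$t=\|x^+-x\|,\qquad\eta=\frac{t\sqrt p}{\|g\|},$$
with $\eta=0$ at zero steps. Lemma 3.6 gives
$$|a^+-a|\le\sqrt M\,\eta+t\,\Xi_0\tag{3.3}$$
and
$$\|x^{+(i)}\|^2\ge(1-2\eta\lambda_i)\|x^{(i)}\|^2-2t\|x^{(i)}\|\Xi_i+t^2\|w^{(i)}\|^2.\tag{3.4}$$
The two terms in (3.3) measure progress from the gradient and progress from steering. We bound them separately. Unindexed sums run over the first $N$ iterations.

**Progress from steering.** Take $i=1$ in (3.4), and note that $\eta\lambda_1\|x^{(1)}\|\le t\sqrt p$. Young's inequality gives
$$\frac{t^2}{32}\le\|x^{+(1)}\|^2-\|x^{(1)}\|^2+\frac{32M}\kappa(\sqrt p+\Xi_1)^2.$$
This also holds at zero steps. Since $\mathbb E(\sqrt p+\Xi_1)^2\le16p$, summation yields $\mathbb E\sum t^2\le CM(1+pN)/\kappa$. By Cauchy–Schwarz,
$$\mathbb E\sum t\,\Xi_0\le C\sqrt{\frac{M(1+pN)N}{\kappa D}}\le C\sqrt{\frac M{\kappa\ell}}\,(1+pN).\tag{3.5}$$

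**Progress from the gradient.** We have $t/4\le\|x^{+(1)}-x^{(1)}\|\le2\sqrt{M/\kappa}$. Thus $\eta\lambda_n\le23\sqrt{pM}\le1/(10n)$, and Lemma 3.5 applies.

Let $G_i=\frac12+\lambda_i^2\|x^{(i)}\|^2$. At a nonzero step, $G_i\le\|g\|^2$. In (3.4), use
$$2t\|x^{(i)}\|\Xi_i\le\frac{t^2}{32n}+32n\|x^{(i)}\|^2\Xi_i^2,\qquad t^2=\frac{\eta^2\|g\|^2}p.$$
This gives
$$G_i^+\ge G_i\big(1-2\eta\lambda_i+A\eta^2\lambda_i^2-32n\Xi_i^2\big).$$
We have $1-2z+Az^2\ge3/4$ and $32n\Xi_i^2\le1/4$. The logarithm is $2$-Lipschitz on $[1/2,\infty)$, so
$$\log G_i^+-\log G_i\ge\phi(\eta\lambda_i)-64n\Xi_i^2.$$
Define $\Psi=\sum_{i=1}^n\lambda_i^{-1}\log(2G_i)$. By Lemma 3.5,
$$\Psi^+-\Psi\ge n\eta-\frac{100n^2}{A\kappa}-64n\sum_{i=1}^n\frac{\Xi_i^2}{\lambda_i},$$
which again holds trivially at zero steps. Initially $\Psi=0$. Since $\sum_i\lambda_i^{-1}\le2/\sqrt\kappa$ and $M\le\kappa$, stability gives
$$\Psi\le\frac{2\log(1+2\kappa M)}{\sqrt\kappa}\le\frac{Cn}{\sqrt\kappa}.$$
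Summing the increments, taking expectations and dividing by $n$ shows that
$$\mathbb E\sum\eta\le C\left(\frac1{\sqrt\kappa}+\frac{n^2pN}\kappa+\frac N{D\sqrt\kappa}\right).\tag{3.6}$$

**Total progress.** Combining (3.3), (3.5) and (3.6), we find for small $c_0$ that
$$\mathbb E\sum|a^+-a|\le C\sqrt M\left(\frac1{\sqrt\kappa}+\frac ND\sqrt{\frac\ell\kappa}+\frac{n^2\ell N}{D\kappa}\right)\le\frac1{32}.$$
Reaching $|a|\le1/\sqrt2$ requires total movement greater than $1/4$. The frozen rule does so with probability at most $1/8$. Adding the probability that (3.2) fails proves the theorem. ∎

### 3.4 Proof of Theorem 3.3

Use $f_1$, and let $u_0$ be the first coordinate vector. The iterate stays fixed if the gradient vanishes, so suppose $g\ne0$. Put $\Gamma=(1-\|\Pi u_0\|^2)^{-1}$. The beta distribution gives
$$\mathbb E\Gamma^2=\frac{(D-2)(D-4)}{(D-\ell-2)(D-\ell-4)}\le5.$$
Since $w$ lies in the range of $\Pi$, the curvature along $w$ is at least $\kappa(1-\langle w,u_0\rangle^2)\ge\kappa/\Gamma$. Descent therefore forces $\alpha\le2\Gamma/\kappa$. It also gives $|a|\le1$ and $\|g\|^2\le\kappa$.

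Write $X=|\langle\xi,u_0\rangle|$. By (2.1),
$$\tfrac12a^2-\tfrac12(a^+)^2\le\alpha|\langle v,u_0\rangle|\le\alpha B+\alpha\|v\|X.$$
Let $F=\frac12-f_1(x_N)\ge0$ be the total decrease. Since $f_1(x_N)\ge a_N^2/2$,
$$F\le\sum\big(\alpha B+\alpha\|v\|X\big).\tag{3.7}$$
Cauchy–Schwarz, (2.2) and $\|v\|\le\sqrt{B\kappa}$ give
$$\mathbb E[\alpha B]\le\frac{Cp}\kappa,\qquad\mathbb E[\alpha\|v\|X]\le\frac CD\sqrt{\frac\ell\kappa},\qquad\mathbb E[\alpha X^2]\le\frac C{D\kappa}.$$
If $\beta>0$, we may instead use
$$\alpha\|v\|X\le\frac\beta2\alpha\|v\|^2+\frac{\alpha X^2}{2\beta}.$$
By (3.1), the first terms on the right sum to at most $F/2$, which can be moved to the left of (3.7). Taking the better of the two estimates,
$$\mathbb EF\le\frac{CN}D\left(\frac\ell\kappa+\min\left\{\sqrt{\frac\ell\kappa},\frac1{\beta\kappa}\right\}\right)\le\frac{CN}{N_\beta},$$
where $1/0=\infty$. The probability bound follows from monotonicity and Markov's inequality. ∎

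### 3.5 Proof of Theorem 3.4

Use $f_n$ with $n=\lfloor\log_2\kappa\rfloor+1$, so that $1\le\lambda_n<2$. For small $c_0$ we have $n\ge14$. Let $N$ be the first index with $\mathbb Ef_n(x_N)\le1/4$, and suppose that $N\le A\kappa/(100n^2)$.

Set $\eta=p|\alpha|$, $Y_i=\mathbb E\|x^{(i)}\|^2$ and $G_i=\frac12+\lambda_i^2Y_i$. Because $\alpha$ is deterministic, $\mathbb Ev=pg$ and Lemma 3.6 give
$$Y_i^+\ge(1-2\eta\lambda_i)Y_i+\frac{\eta^2}{16np}\mathbb E\|g\|^2.$$
Before time $N$, we have $\mathbb E\|g\|^2\ge2\mathbb Ef_n(x)>1/2$, so $G_i\le2\mathbb E\|g\|^2$. Hence $\log G_i^+-\log G_i\ge\phi(\eta\lambda_i)$.

Again put $\Psi=\sum_i\lambda_i^{-1}\log(2G_i)$, which starts at zero. At time $N$ we have $\lambda_iY_i\le1/2$, and thus
$$\Psi_N\le\sum_{i=1}^n\frac{\log(1+\lambda_i)}{\lambda_i}\le\sum_{j\ge0}\frac{(j+1)\log2}{2^j}<3.$$

By Lemma 3.5, a step with $\eta\lambda_n\le1/(10n)$ changes $\Psi$ by at least $n\eta-1/N$. At any other step, every $\phi(\eta\lambda_i)$ is at least $\log(1+A/(200n^2))$. Such a step increases $\Psi$ by more than $4$ when $c_0$ is small. The other steps together decrease $\Psi$ by at most $1$, so no such step occurs.

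It follows that $\sum\eta\le4/n$, and therefore
$$\mathbb Ea_N=\prod_{k<N}(1-p\alpha_k)\ge1-\frac4n>\frac1{\sqrt2}.$$
This contradicts $\mathbb Ef_n(x_N)\le1/4$. Hence $N>A\kappa/(100n^2)=\kappa/(3200n^3p)$, which proves the theorem. ∎

## 4 Conclusion

Step sizes alone reduce the dependence of SSD on the condition number from $\kappa/\ell$ to $\sqrt{\kappa/\ell}$ when $\ell\le\kappa$, up to logarithmic factors. In the range of Theorem 3.1, no stable rule has a substantially smaller halving time, whatever surrogate it uses. Our rule reacts to the sampled direction and allows the objective to rise. Theorems 3.3 and 3.4 show that fixed Armijo constants and deterministic schedules cannot reproduce its gain.

The construction has large constants and uses many zero steps. We have neither tested it numerically nor analyzed finite-difference errors. The lower bounds concern halving the gap and do not establish a factor $\log(1/\epsilon)$. We leave open whether a monotone rule can attain the accelerated rate, what the optimal rate is for $\ell$ proportional to $D$, and whether an unstable rule that does not know $f$ can improve the dependence on $\ell$.

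## Appendix A. Proof of Lemma 2.5

Part 1 follows from the construction. Trials preserve $f(x)\le h$ by (2.3) and smoothness, and all other iterations are descent steps. Steps 4 and 5 give the stated properties of $q^+$. Almost sure termination follows from the iteration bounds below.

### A.1 Success of a Trial

Let $g\ne0$ and $\langle g,d\rangle\ge0$. We first show that, with probability at least $1/100$,
$$\langle w,d\rangle\ge\frac{\|d\|}{4\sqrt D}\qquad\text{and}\qquad\langle v,d\rangle\ge\frac p4\langle g,d\rangle.\tag{A.1}$$
By (2.2) and the Paley–Zygmund and Chebyshev inequalities,
$$\mathbb P(p/4\le B\le3/4)\ge\frac3{16}-\frac8{102}.$$
Let $d_\perp$ be the component of $d$ orthogonal to $g$. Paley–Zygmund and symmetry give
$$\mathbb P\Big(\langle\xi,d_\perp\rangle\ge\frac{\|d_\perp\|}{2\sqrt D}\Big)\ge\frac3{32}.$$
These events are independent, and the product of the two bounds exceeds $1/100$. On their intersection, (2.1) gives $\langle w,d\rangle\ge(\langle\hat g,d\rangle+\|d_\perp\|)/(4\sqrt D)$ and $\langle v,d\rangle\ge B\langle g,d\rangle$. This proves (A.1).

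Now let $g=\nabla f(x)$ and $d=x-b$. Say that $x$ *lags behind* $b$ if
$$\langle g,d\rangle>\tfrac12\big(f(x)-f(q)\big)_+.$$
In that case a trial succeeds with probability at least $1/100$. Indeed, on the event (A.1), there are three possibilities.

- If the first entry of (2.3) is the minimum, then $\bar\alpha\langle v,d\rangle=\langle w,d\rangle^2\ge\|d\|^2/(16D)$.
- If the second entry is the minimum and $h-f(x)\ge\Delta/2$, then $\bar\alpha\langle v,d\rangle\ge\bar\alpha^2\|v\|^2\ge\Delta/L$.
- If the second entry is the minimum and $h-f(x)<\Delta/2$, then $f(x)-f(q)>\Delta/2$, so $\langle g,d\rangle>\Delta/4$. Since $\bar\alpha\ge2/L$, we get $\bar\alpha\langle v,d\rangle\ge p\Delta/(8L)$.

As $s^2/(16D)=p\Delta/(64L)$, each case implies (2.4).

A success decreases $\|d\|^2$ by at least $\bar\alpha\langle v,d\rangle$. It therefore subtracts at least $s^2/(16D)$ when $\|d\|\ge s$, and otherwise multiplies $\|d\|^2$ by at most $1-1/(16D)$. Starting from distance $d_1$, the number of successes made at distance greater than $d_2>0$ is at most
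$$16D\left(\frac{d_1^2}{s^2}+\log_+\frac{d_1^2}{d_2^2}\right)+1.\tag{A.2}$$

### A.2 Joint Steps

Joint steps leave $d=x-b$ unchanged. Throughout step 2, we therefore have $\|d\|^2\le d_0^2\le\min\{2S,4s^2\}$. By (A.2), there are at most $64D+16D\Lambda+1$ successes, and there are none if $d_0=0$. The expected number of checkpoints is $D+1$. The expected number of rounds is thus at most $82D\Lambda$.

A convex function with one bounded nonempty sublevel set has all its sublevel sets bounded. Hence $x$ and $b$ stay in bounded sets, which justifies summing conditional expectations over the random number of rounds.

Define
$$\psi(x)=\min\left\{f(q),\ f(x)-\frac{\|\nabla f(x)\|^2}{4L}\right\}\ge f^*.$$
A joint step uses a fresh projector. Conditionally on the past, convexity gives
$$\mathbb E\|b^+-u\|^2\le\|b-u\|^2-\frac{2\tau}D\big(Q-f(u)\big),\qquad Q=f(x)-\langle g,d\rangle-\frac{\|g\|^2}{8L}.$$
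If $x$ does not lag, then
$$Q\ge\frac12\min\{f(x),f(q)\}+\frac12\Big(f(x)-\frac{\|g\|^2}{4L}\Big)\ge\psi(x).$$
If $x$ lags, the inequality $\langle g,d\rangle\le\|g\|^2/(8L)+2L\|d\|^2$ gives $Q\ge\psi(x)-2L\|d\|^2$. In either case,
$$\mathbb E\|b^+-u\|^2\le\|b-u\|^2-\frac{2\tau}D\big(\psi(x)-f(u)\big)+p\|d\|^2\mathbf 1_{\{\text{lag}\}}.\tag{A.3}$$

A round that starts at a lagging point with $\|d\|^2>e^{-\Lambda}d_0^2$ reaches a checkpoint with probability at most $0.99^{100\Lambda}\le e^{-\Lambda}$. So every round contributes at most $2pe^{-\Lambda}S$, in conditional expectation, to the last term of (A.3). The expected total contribution is at most $2\zeta S$.

Let $\hat x$ be the iterate at the last checkpoint. At each checkpoint, a joint step is exactly $D$ times as likely as an exit. Consequently,
$$\mathbb E\sum_{\text{joint steps}}\big(\psi(x)-f(u)\big)=D\big(\mathbb E\psi(\hat x)-f(u)\big).$$
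Summing (A.3) now gives
$$\mathbb E\|b-u\|^2\le\|y-u\|^2-2\tau\big(\mathbb E\psi(\hat x)-f(u)\big)+2\zeta S.\tag{A.4}$$

### A.3 Descent Steps

Condition on the history up to $\hat x$. Let $m=\lceil3/p\rceil$, so that $3\le pm\le7/2$, and let $x'$ be the iterate after step 3. Each iteration in that step decreases $f$ by at least $\|v\|^2/(2L)$. For any fixed $u'$, it therefore satisfies
$$\mathbb E\|x^+-u'\|^2\le\|x-u'\|^2-\frac{2p}L\big(f(x)-f(u')\big)+\frac2L\big(f(x)-\mathbb Ef(x^+)\big).$$
Summing and using monotonicity,
$$\mathbb E\|x'-u'\|^2\le\|\hat x-u'\|^2-\frac{2pm}L\big(\mathbb Ef(x')-f(u')\big)+\frac2L\big(f(\hat x)-\mathbb Ef(x')\big).\tag{A.5}$$

Take $u'=\hat x-\nabla f(\hat x)/L$. Put $U=\|\nabla f(\hat x)\|^2/(2L)$ and $V=f(\hat x)-\mathbb Ef(x')$. Since $f(u')\le f(\hat x)-U$, inequality (A.5) implies $0\le U-pm(U-V)+V$. Thus $V\ge U/2$.

The algorithm ensures $f(q^+)\le\min\{f(q),f(x')\}$. Removing the conditioning gives $\mathbb Ef(q^+)\le\mathbb E\psi(\hat x)$. Together with (A.4), this proves part 2.

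### A.4 Number of Iterations

Step 2 takes at most $82D\Lambda(100\Lambda+1)$ iterations in expectation, and step 3 takes $O(D)$. It remains to bound step 4.

Let $\delta=f(q)-f^*$. Inequality (A.4) with $u=q$ gives $\mathbb E\|b-q\|^2\le4S$. Since $\|\hat x-b\|^2\le2S$, we obtain $\mathbb E\|\hat x-q\|^2\le12S$. Smoothness and $\|\nabla f(q)\|^2\le2L\delta$ imply
$$f(\hat x)-f^*\le2\delta+L\|\hat x-q\|^2.$$
Applying (A.5) with $u'=q$ and using $1/L\le4\tau$, we get
$$\mathbb E\|x'-q\|^2\le3\,\mathbb E\|\hat x-q\|^2+\frac{11\delta}L\le80S.$$

During step 4, convexity gives $\langle g,x-q\rangle\ge f(x)-f(q)>0$. Thus $x$ lags behind the target $q$, and each trial succeeds with conditional probability at least $1/100$. By (A.2) and Jensen's inequality, the expected number of trials is at most
$$1600D\left(\frac{80S}{s^2}+\log\Big(1+\frac{80S}{r^2}\Big)\right)+100.$$
Since $S\le3s^2$, part 3 follows. ∎

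## Appendix B. Proofs of Lemmas 3.5 and 3.6

### B.1 Proof of Lemma 3.5

For all $z\ge0$, we have $-2z+Az^2\ge-1/A\ge-1/4$. Since $\log(1+u)\ge2u$ on $[-1/4,0]$, it follows that $\phi(z)\ge-4z$.

On the interval $I=[20n/A,\,1/(10n)]$, we have $-2z+Az^2\ge Az^2/2\ge10nz$. Hence $\phi(z)\ge\log(1+10nz)\ge5nz$ on $I$. The ratio of the endpoints of $I$ is at least $2$.

Suppose $\eta\kappa\ge20n/A$. The sequence $\eta\lambda_1,\dots,\eta\lambda_n$ halves at each term, starts at or above the left endpoint of $I$, and ends at or below the right endpoint. Some term therefore lies in $I$, and the sum is at least $5n\eta-4(n-1)\eta\ge n\eta$.

If instead $\eta\kappa<20n/A$, the sum is at least $-4n\eta\ge n\eta-100n^2/(A\kappa)$. ∎

### B.2 Proof of Lemma 3.6

The bound on $\langle w,u_i\rangle$ follows from (2.1). By (2.2), $\mathbb E(\sqrt B-\sqrt p)^2\le\operatorname{Var}(B)/p\le2/D$. Thus $\mathbb E\Xi_i^2\le4/D+2/(D-1)\le7/D$.

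The hypothesis implies $D\ge10^5n$. So $E_i\cap g^\perp$ has dimension at least $D/(4n)$, and at least $D/4$ when $i=1$. Since $\xi$ is centered and independent of $B$,
$$\mathbb E\|v^{(i)}\|^2\ge\|g\|^2\,\mathbb E[B(1-B)]\,\mathbb E\|\xi^{(i)}\|^2\ge\|g\|^2\cdot\frac p4\cdot\frac1{4n}.$$

For the last claim we use a standard concentration bound (Vershynin, 2018, Lemma 5.3.2). If $Z$ is the norm of the projection of a uniform unit vector in $\mathbb R^m$ onto a fixed $k$-dimensional subspace, then
$$\mathbb P\big(|Z-\sqrt{k/m}|>t\big)\le2e^{-cmt^2}.$$
Apply this with $t=1/(100\sqrt n)$ to $\sqrt B$, to the projections of $\xi$ onto $E_i\cap g^\perp$, and to its projections onto the components of the $u_i$ in $g^\perp$. Outside an event of probability $Cne^{-cD/n}$, we have for all $i\ge1$
$$\sqrt B\le\frac1{50\sqrt n},\qquad\Xi_i\le\frac1{40\sqrt n},\qquad\|\xi^{(i)}\|\ge\frac{0.49}{\sqrt n},\qquad\|\xi^{(1)}\|\ge0.49.$$
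Finally, $\|w^{(i)}\|\ge\sqrt{1-B}\,\|\xi^{(i)}\|-\sqrt B$, which gives (3.2). ∎
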